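# Restoring the Dispersion: Convex Transport Metrics Within a Factor 1+ε of Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Distance Operator Transport (CDOT) makes the Gromov–Wasserstein (GW) problem convex by deleting a dispersion term, at the price of identifying non-isometric spaces. We show that enough of the dispersion can be restored to recover the GW value to any relative accuracy, without losing convexity. We study a hierarchy of convex objectives of Sherali–Adams type that lies between CDOT and GW. Each order induces a pseudometric and, on finite spaces, is a linear program of polynomial size.

Suppose that the points of one space are stably determined by their distances to a few random landmarks. This holds for every compactly supported measure on $\mathbb R^d$, every fully supported measure on a closed Riemannian manifold, and large samples from either. We prove that a fixed order then approximates fused GW within a factor $1+\varepsilon$, uniformly in the other space, the number of points, and the size of the optimum. Conditioning the solution gives a transport plan of the same quality, and hence a polynomial-time approximation scheme. On $\mathbb R^d$, order $d+3$ is already a genuine metric. The order needed for relative accuracy depends on the aspect ratio, and we prove that this is unavoidable in $\mathbb R^5$.

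## 1 Introduction

Optimal transport compares two distributions through the cheapest coupling between them. When the distributions live on different spaces, the GW distance of Mémoli (2011) measures how much a coupling distorts pairwise distances, and fused GW (FGW) adds a feature cost (Vayer et al., 2020). GW vanishes only on isomorphic metric-measure (mm) spaces, but its objective is not convex.

Chung et al. (2026) ask for a convex objective that keeps the metric property and still returns a useful plan. They split the GW cost into a convex operator term and a concave *dispersion*, and define CDOT by keeping the first. Much geometry is lost in this step. Any two homogeneous spaces with the same mean distance, such as an equilateral triangle and a suitably scaled square, have structural CDOT discrepancy zero.

In this study, we answer their question for Euclidean and Riemannian data, with a convex discrepancy whose *ratio* to FGW is arbitrarily close to one. Relative error is the relevant criterion in shape matching. The spaces of interest there are nearly isometric, and an additive guarantee says nothing about the plan once the optimum falls below the tolerance.

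The results, compared in Table 1, are as follows.

- **Convexity.** Minimizing the dispersion over joint laws of $k$ matched pairs gives a convex objective between CDOT and GW. It induces a pseudometric.
- **Relative accuracy.** If one space satisfies a landmark condition with parameters $(s,\kappa)$, order $k=O((s\kappa^2/\varepsilon)^7)$ is within a factor $1+\varepsilon$ of FGW. The other space is arbitrary.
- **Transport plan.** Conditioning on a bounded number of matched pairs yields a $(1+\varepsilon)$-optimal FGW plan in polynomial time.
- **Necessity.** Bounded dimension cannot replace the landmark condition. Every fixed order loses a factor $\Omega(\log N)$ on some $N$-point subsets of $\mathbb R^5$.

**Table 1.** Guarantees when one space is $(s,\kappa)$-trilaterable (Definition 3.4).

| Method | Convex | Triangle inequality | Zero only if isomorphic | FGW value / method value |
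|---|---|---|---|---|
| FGW | no | yes | yes | $1$ |
| CDOT | yes | yes | no | unbounded |
| Order $s+2$ | yes | yes | yes | $\le162s\kappa^2$ |
| Order $C(s\kappa^2/\varepsilon)^7$ | yes | yes | yes | $\le1+\varepsilon$ |

Section 2 gives notation and earlier work. Section 3 defines the hierarchy and states the main theorem. Section 4 treats finite samples, and Section 5 treats degenerate geometries. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

An attributed compact mm space $\mathfrak X=(\mathcal X,d_{\mathcal X},\mathbb P_X,f_{\mathcal X})$ consists of a compact metric space, a fully supported probability measure, and a continuous map into a fixed Euclidean feature space. Diameters are not normalized. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal X\times\mathcal Y$, put
$$c_f(z)=\|f_{\mathcal X}(x)-f_{\mathcal Y}(y)\|^2,\qquad \Delta(z,z')=d_{\mathcal X}(x,x')-d_{\mathcal Y}(y,y').$$
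Fix $0<\alpha\le1$. For a coupling $\pi$ of $\mathbb P_X$ and $\mathbb P_Y$, let
$$\mathcal R_{\rm GW}(\pi)=\mathbb E_{\pi\otimes\pi}\Delta^2,\qquad \mathcal L_{\rm FGW}(\pi)=(1-\alpha)\mathbb E_\pi c_f+\alpha\mathcal R_{\rm GW}(\pi).$$
A star denotes the minimum over couplings. We have $\mathcal L^*_{\rm FGW}=0$ exactly when the spaces are *isomorphic*, meaning that there is a measure-preserving isometry, which also preserves features if $\alpha<1$ (Mémoli, 2011; Vayer et al., 2020).

The structural term of CDOT is
$$\mathcal R(\pi)=\iint\big(\mathbb E_\pi[d_{\mathcal X}(x,X)\mid Y=y]-\mathbb E_\pi[d_{\mathcal Y}(y,Y)\mid X=x]\big)^2\,\mathbb P_X(dx)\mathbb P_Y(dy),$$
and the dispersion is $\mathcal V=\mathcal R_{\rm GW}-\mathcal R$. Indicators are written $\mathbb I$, and logarithms are natural.

### 2.2 Related Work

The relaxation we use is the measure-theoretic form of the hierarchy of Sherali and Adams (1990), whose second level for quadratic assignment is due to Adams and Johnson (1994). Our contribution is its analysis. Semidefinite relaxations of Gromov–Hausdorff and GW distances appear in Villar et al. (2016) and Chen et al. (2024). The closest work is Tran et al. (2025). They show that a sum-of-squares hierarchy for GW induces pseudometrics and converges with an additive error that depends on the number of points. A hierarchy based on multi-point distance profiles is developed in arXiv:2612.37398. Exact identification of finite Euclidean point clouds by Weisfeiler–Leman tests is proved by Delle Rose et al. (2023).

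For general dense assignment problems, additive approximation is possible in quasi-polynomial time (Arora et al., 2002), also through logarithmically many Sherali–Adams levels (Yoshida and Zhou, 2014). Relative approximation is harder. The least number of mismatches between two graphs is NP-hard to approximate within any constant factor (Arvind et al., 2012); see Breitung et al. (2026) for hardness of GW itself. We know of no earlier polynomial-size convex relaxation, or polynomial-time algorithm, with a $1+\varepsilon$ guarantee for GW with unsquared Euclidean or geodesic distances.

Our proof uses the entropy argument of correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). The strategy of localizing a solution before applying an additive approximation comes from Karpinski and Schudy (2009), who treat dense problems over a fixed alphabet. Bakshi et al. (2023) use geometric conditioning for multidimensional scaling. In our setting the alphabet is a continuum, the errors can have heavy tails, and both marginals must be preserved exactly.

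## 3 Proposed Method

### 3.1 Convex Transport of Order $k$

GW evaluates the distortion on two independent draws from a plan. We keep only the linear consequences of this independence.

**Definition 3.1 ($k$-coupling).** A *$k$-coupling* is an exchangeable law $\gamma$ of pairs $Z_i=(X_i,Y_i)$, $1\le i\le k$, such that

- $X_k\sim\mathbb P_X$ is independent of $(Z_1,\dots,Z_{k-1})$;
- $Y_k\sim\mathbb P_Y$ is independent of $(Z_1,\dots,Z_{k-1})$.

The set of $k$-couplings is denoted $\Pi_k$.

The pair $Z_k$ may depend on the earlier pairs, although neither of its coordinates does. Let $\mathcal G_j$ be the $\sigma$-field generated by $Z_1,\dots,Z_j$. The *conditional plans*
$$\pi_j=\mathrm{Law}(Z_{j+1}\mid\mathcal G_j),\qquad 0\le j<k,$$
are almost surely couplings of $\mathbb P_X$ and $\mathbb P_Y$. More generally, the conditional law of $(Z_{j+1},\dots,Z_k)$ is almost surely in $\Pi_{k-j}$. The $X_i$ are i.i.d., and so are the $Y_i$.

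**Definition 3.2 (Objective of order $k$).** For $k\ge2$, let
$$\mathcal R_k(\pi)=\min\{\mathbb E_\gamma\Delta(Z_1,Z_2)^2:\gamma\in\Pi_k,\ Z_1\sim\pi\},\qquad \mathcal L_k(\pi)=(1-\alpha)\mathbb E_\pi c_f+\alpha\mathcal R_k(\pi).$$
For $\gamma\in\Pi_k$, define
$$\mathrm{cost}(\gamma)=(1-\alpha)\mathbb Ec_f(Z_1)+\alpha\mathbb E\Delta(Z_1,Z_2)^2,\qquad \mathrm{round}(\gamma)=\min_{0\le j<k}\operatorname*{ess\,inf}\mathcal L_{\rm FGW}(\pi_j).$$

Thus $\mathcal L_k^*$ is the least cost of a $k$-coupling, and $\mathrm{round}(\gamma)\ge\mathcal L^*_{\rm FGW}$ is the best FGW value obtainable from $\gamma$ by conditioning.

**Theorem 3.3 (Convexity and pseudometricity).** *For every $k\ge2$, the objective $\mathcal L_k$ is convex and attains its minimum. The discrepancy $(\mathcal L_k^*)^{1/2}$ is a pseudometric on attributed compact mm spaces, and*
$$\mathcal R\le\mathcal R_2\le\mathcal R_3\le\dots\le\mathcal R+\mathcal V=\mathcal R_{\rm GW}.$$

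*Proof.* See Appendix C.1.

The proof shows that $\mathcal R_k(\pi)-\mathcal R(\pi)$ is the least value of $\mathbb E\,\mathrm{Var}(\Delta(Z_1,Z_2)\mid X_1,Y_2)$ over $k$-couplings with marginal $\pi$. For independent pairs, this conditional variance is the dispersion of Chung et al. (2026).

### 3.2 Geometric Interpretation: Trilateration

The dispersion measures the uncertainty in the distance profile of a point's partner. It controls the partner's position when profiles determine positions. We need this to hold for a random finite part of the profile.

**Definition 3.4 (Trilateration).** Let $\kappa\ge1$. A tuple $(w_1,\dots,w_s)$ in $\mathcal Y$ is a *$\kappa$-landmark tuple* if
$$d_{\mathcal Y}(y,y')\le\kappa\max_i|d_{\mathcal Y}(y,w_i)-d_{\mathcal Y}(y',w_i)|\qquad\text{for all }y,y'\in\mathcal Y.$$
Let $\theta(s,\kappa)$ be the probability that $s$ independent draws from $\mathbb P_Y$ form such a tuple. The space $\mathfrak Y$ is *$(s,\kappa)$-trilaterable* if $\theta(s,\kappa)\ge1/2$.

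**Theorem 3.5 (Examples).** *Suppose that $\mathcal Y$ has at least two points.*

*(a) Let $\mathcal Y\subset\mathbb R^d$. Let $\lambda$ be the smallest nonzero eigenvalue of the covariance of $\mathbb P_Y$, and call $a=\mathrm{diam}(\mathcal Y)/\sqrt\lambda$ the aspect ratio. Then $\mathfrak Y$ is $(2\lceil2a^4\rceil,2a)$-trilaterable. Moreover, $\theta(d+1,\kappa)>0$ for some $\kappa$.*

*(b) Every closed connected Riemannian manifold has nonempty open subsets $B_1,\dots,B_m$ with the following property. If $\mathcal Y$ is a closed subset with the restricted geodesic distance, and $\mathbb P_Y(B_i)\ge\beta>0$ for all $i$, then $\mathfrak Y$ is $(\lceil\beta^{-1}\log 2m\rceil,2)$-trilaterable.*

*(c) If $\mathcal Y$ has $n$ points and $d_{\mathcal Y}(y,y')\le\kappa\|d_{\mathcal Y}(y,\cdot)-d_{\mathcal Y}(y',\cdot)\|_{L^2(\mathbb P_Y)}$ for all $y,y'$, then $\mathfrak Y$ is $(\lceil3\kappa^2\log n\rceil,2\kappa)$-trilaterable.*

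*Proof.* See Appendix C.2.

None of these conditions requires a density, genericity, or the absence of symmetries. The round sphere, for example, is covered by both (a) and (b).

### 3.3 Order $k$ vs. Gromov–Wasserstein

We can now state the main result.

**Theorem 3.6 (Relative approximation).** *Let $\mathfrak X$ and $\mathfrak Y$ be attributed compact mm spaces, and let $\gamma\in\Pi_k$.*

*(i) If $k\ge s+2$ and $\theta(s,\kappa)>0$, then*
$$\mathrm{round}(\gamma)\le\frac{81s\kappa^2}{\theta(s,\kappa)}\,\mathrm{cost}(\gamma).$$

*(ii) There is an absolute constant $C$ with the following property. If $\mathfrak Y$ is $(s,\kappa)$-trilaterable, $0<\varepsilon\le1$, and $k\ge C(s\kappa^2/\varepsilon)^7$, then $\mathrm{round}(\gamma)\le(1+\varepsilon)\,\mathrm{cost}(\gamma)$. In particular,*
$$\mathcal L_k^*\le\mathcal L_{\rm FGW}^*\le(1+\varepsilon)\mathcal L_k^*.$$

*Proof.* See Appendix C.3.

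There is no additive term, and the order does not depend on $\mathfrak X$, the features, or $\alpha$. The conditioning step cannot be omitted. On a homogeneous space, a convex invariant objective is also minimized by the average of all self-isometries, which is the uninformative independent coupling. Conditioning breaks this symmetry.

**Corollary 3.7 (Genuine metric).** *If $\mathcal Y\subset\mathbb R^d$ and $\mathcal L_{d+3}^*=0$, then $\mathfrak X$ and $\mathfrak Y$ are isomorphic. Hence $(\mathcal L^*_{d+3})^{1/2}$ is a metric on isomorphism classes of attributed compact mm spaces in $\mathbb R^d$.*

*Proof.* Combine Theorems 3.3, 3.5(a) and 3.6(i). For a one-point space, every tuple is a landmark tuple. ∎

## 4 Finite-Sample Estimation

Let the spaces have $n_X$ and $n_Y$ points. A $k$-coupling is a symmetric nonnegative array $\gamma$ with $(n_Xn_Y)^k$ entries and total mass one. Write $\gamma^-$ for its marginal on $\mathbf z=(z_1,\dots,z_{k-1})$. The constraints are
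$$\sum_y\gamma(\mathbf z,(x,y))=\gamma^-(\mathbf z)\mathbb P_X(x),\qquad \sum_x\gamma(\mathbf z,(x,y))=\gamma^-(\mathbf z)\mathbb P_Y(y).$$
The algorithm has two steps.

1. Minimize $\mathrm{cost}(\gamma)$ by linear programming.
2. For every $j<k$ and every $(z_1,\dots,z_j)$ of positive probability, form the conditional plan. Return the plan $\hat\pi$ with the least FGW value.

**Corollary 4.1 (Approximation scheme).** *Under the hypotheses of Theorem 3.6(ii), the algorithm runs in time polynomial in $(n_Xn_Y)^k$ and the input length, and $\mathcal L_{\rm FGW}(\hat\pi)\le(1+\varepsilon)\mathcal L^*_{\rm FGW}$.*

This follows directly from the theorem. The coefficients of both objectives are nonnegative, so irrational ones need only be computed to small relative error. On every input, $\mathcal L_k^*$ is also a lower bound that certifies the quality of $\hat\pi$.

The corollary gives a polynomial-time approximation scheme for matching a point cloud of bounded aspect ratio to an arbitrary finite metric space. Under Theorem 3.5(c) with bounded $\kappa$, the running time is quasi-polynomial.

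Now suppose that the target is an i.i.d. sample from a compactly supported measure on $\mathbb R^d$, or from a fully supported measure on a closed connected manifold. The empirical covariance, or the empirical masses of the sets $B_i$, converge almost surely. By Theorem 3.5, all sufficiently large samples are trilaterable with the same parameters. A single order $k$ therefore gives relative error $\varepsilon$ at every large sample size, simultaneously for all source spaces.

## 5 Degenerate Geometries

Without control of the aspect ratio, an additive guarantee survives in every dimension. A metric has *negative type* if $d(x,x')=\|\psi(x)-\psi(x')\|^2$ for some map $\psi$ into a Hilbert space. Euclidean metrics have negative type (Schoenberg, 1938).

**Theorem 5.1 (Dimension-free additive bound).** *If both metrics have negative type, then every $\gamma\in\Pi_k$ with $k\ge2$ satisfies*
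$$\mathbb E\,\mathcal L_{\rm FGW}(\pi_{k-1})\le\mathrm{cost}(\gamma)+\frac{4\alpha\,\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y)}{k-1}.$$

*Proof.* See Appendix C.4.

In $\mathbb R^d$, then, a fixed order has the correct zero set, and the additive error tends to zero uniformly at unit diameter. One might expect a relative bound that depends only on $d$. There is none.

**Theorem 5.2 (Dimension alone does not suffice).** *Let $\alpha=1$. For every $k\ge2$ there is $c_k>0$ such that, for arbitrarily large $N$, some pair of uniform measures on $N$-point subsets of $\mathbb R^5$ satisfies*
$$\mathcal L^*_{\rm FGW}>0\qquad\text{and}\qquad\mathcal L^*_{\rm FGW}\ge c_k(\log N)\,\mathcal L_k^*.$$

*Proof.* See Appendix C.5.

The two clouds lie very close to a plane. They can be matched locally by reflections in the three normal directions, and any $k$ local matchings can be chosen consistently. A global matching must change its reflection along some path, which costs a logarithmic factor.

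## 6 Discussion

On Euclidean and Riemannian data, convexity is compatible with the triangle inequality, identification up to isomorphism, and arbitrary relative accuracy for both the FGW value and the plan. Only one of the two spaces needs to be regular.

We note two limitations. First, the linear programs are large, so the result concerns what convex formulations can achieve and does not yet provide a practical solver. We have not optimized the exponent $7$. Second, Theorem 5.2 leaves open whether the dependence on the aspect ratio can be removed in dimensions below five.

## References

- Adams, W. and Johnson, T. Improved linear programming-based lower bounds for the quadratic assignment problem. *DIMACS Series* 16, 1994.
- Arora, S., Frieze, A., and Kaplan, H. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
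- Arvind, V., Köbler, J., Kuhnert, S., and Vasudev, Y. Approximate graph isomorphism. *MFCS*, 2012.
- Bakshi, A., Cohen-Addad, V., Hopkins, S., Jayaram, R., and Lattanzi, S. A quasi-polynomial time algorithm for multi-dimensional scaling via LP hierarchies. Preprint, 2023.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- Breitung, J., Gervens, T., and Pörzgen, J. Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein. arXiv:2610.16926, 2026.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chen, J., Nguyen, B., Koh, S., and Soh, Y. S. Semidefinite relaxations of the Gromov–Wasserstein distance. *NeurIPS*, 2024.
- Chung, J., Song, E., Kim, W. H., and Park, G. Convex distance operator transport: A convex and geometry-preserving formulation. *ICML*, 2026. arXiv:2606.02047.
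- Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M., and Barceló, P. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
- Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398, 2026.
- Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
- Karpinski, M. and Schudy, W. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.
- Katz, K. and Katz, M. Bi-Lipschitz approximation by finite-dimensional imbeddings. *Geom. Dedicata*, 2011.
- Maron, H. and Lipman, Y. (Probably) concave graph matching. *NeurIPS*, 2018.
- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
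- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- Sherali, H. and Adams, W. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- Tran, H. A., Nguyen, B., and Soh, Y. S. Sum-of-squares hierarchy for the Gromov Wasserstein problem. Preprint, 2025.
- Vayer, T., Chapel, L., Flamary, R., Tavenard, R., and Courty, N. Fused Gromov–Wasserstein distance for structured objects. *Algorithms*, 2020.
- Villar, S., Bandeira, A., Blumberg, A., and Ward, R. A polynomial-time relaxation of the Gromov–Hausdorff distance. Preprint, 2016.
- Yoshida, Y. and Zhou, Y. Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. *ITCS*, 2014.

## A Proof Roadmap

Theorem 3.6 uses two rounds of conditioning. The first fixes matched landmarks, which locate the partner of a point with mean squared error comparable to the cost (Lemma B.1). The second makes two further pairs nearly independent *at the scale of this error* (Lemma B.2). Only boundedly many locations can be distinguished at that scale, which keeps the order bounded. Partners far from their predicted location can carry a constant fraction of the cost, so they need a separate exchangeability argument. Lemma B.3 is used only for the results of Section 5.

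## B Useful Lemmas

For a Borel map $g:\mathcal X\to\mathcal Y$, put
$$\delta(z)=d_{\mathcal Y}(y,g(x)),\qquad b(x,x')=d_{\mathcal X}(x,x')-d_{\mathcal Y}(g(x),g(x')).$$
The triangle inequality gives
$$|\Delta(z,z')-b(x,x')|\le\delta(z)+\delta(z').\tag{1}$$
We abbreviate $\mathbb E\Delta(Z_1,Z_2)^2$ to $\mathbb E\Delta^2$.

### B.1 Localization

**Lemma B.1.** *Let $\gamma\in\Pi_k$ and $1\le r<k$. Let $G$ be the event that $(Y_1,\dots,Y_r)$ is a $\kappa$-landmark tuple. There is a map $g$, depending measurably on $Z_1,\dots,Z_r$, such that*
$$\mathbb E[\mathbb I_G\,\delta(Z_{r+1})^2]\le4r\kappa^2\,\mathbb E\Delta^2.$$

*Proof.* Let $g(x)$ minimize $y\mapsto\max_{i\le r}|\Delta((x,y),Z_i)|$. The objective is jointly continuous and $\mathcal Y$ is compact, so a jointly Borel choice exists. On $G$, every $z=(x,y)$ satisfies
$$\delta(z)\le\kappa\max_i|\Delta(z,Z_i)-\Delta((x,g(x)),Z_i)|\le2\kappa\max_i|\Delta(z,Z_i)|.$$
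Square, bound the maximum by the sum, and use exchangeability. ∎

### B.2 Relative Decoupling

**Lemma B.2.** *Suppose that $\mathcal Y$ contains a $\kappa$-landmark tuple of length $s$. Let $1/\eta\ge4$ be an integer, let $\ell\ge5s\eta^{-5}\log(\kappa/\eta)$, and let $\gamma\in\Pi_\ell$. For every Borel map $g$,*
$$(1-2\eta)\,\mathrm{round}(\gamma)\le\mathrm{cost}(\gamma)+216\,\alpha\eta S,\qquad S=\mathbb E\Delta^2+\mathbb E\delta(Z_1)^2.$$

*Proof.* It suffices to find $j\le\ell-2$ and $A\in\mathcal G_j$ with $\mathbb P(A)\ge1-2\eta$ and
$$\mathbb E[\mathbb I_A\mathcal R_{\rm GW}(\pi_j)]\le\mathbb E\Delta^2+216\eta S.\tag{2}$$
Indeed, $\mathbb E[\mathbb I_A\mathbb E_{\pi_j}c_f]\le\mathbb Ec_f(Z_1)$, and $\mathcal L_{\rm FGW}(\pi_j)\ge\mathrm{round}(\gamma)$ almost surely.

If $S=0$, then (1) gives $b=0$ almost everywhere for $\mathbb P_X\otimes\mathbb P_X$, and hence $\mathcal R_{\rm GW}(\pi_0)=0$. Otherwise, rescale both metrics so that $S=1$. This changes neither the hypothesis nor the form of (2). Set
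$$J=\eta^{-2},\qquad M=\eta^{-3/2}.$$
Call $z$ *far* if $\delta(z)>M$.

**Step 1: Quantization and choice of $j$.** Map $\mathcal Y$ into $\mathbb R^s$ by taking distances to the landmarks, and pull back a grid of side $\eta/\kappa$. This partitions $\mathcal Y$ into finitely many Borel cells of diameter at most $\eta$. A ball of radius $M$ meets at most $K=(2\kappa M/\eta+2)^s$ cells.

Choose a representative in each cell. Let $q(z)$ be a special symbol if $z$ is far, and the representative of the cell of $y$ otherwise. Given $x$, the label $q(z)$ takes at most $K+1$ values.

For $j\le\ell-1$, let $h_j$ be the conditional entropy of $q(Z_\ell)$ given $X_\ell$ and $\mathcal G_j$. Then
$$0\le h_j\le\log(K+1)\le4s\log(\kappa/\eta).$$
By the chain rule and data processing for mutual information,
$$h_j-h_{j+1}=I\big(q(Z_\ell);Z_{j+1}\mid X_\ell,\mathcal G_j\big)\ge I\big(q(Z_\ell);q(Z_{j+1})\mid X_\ell,X_{j+1},\mathcal G_j\big).$$
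Sum over $J\le j\le\ell-2$. There are at least $4s\eta^{-5}\log(\kappa/\eta)$ terms. By exchangeability, some $j$ in this range satisfies
$$I\big(q(Z_{j+1});q(Z_{j+2})\mid X_{j+1},X_{j+2},\mathcal G_j\big)\le\eta^5.\tag{3}$$

Consider two laws for $(Z_1,\dots,Z_j,Z,Z')$. Under $P$, we take $(Z,Z')=(Z_{j+1},Z_{j+2})$. Under $Q$, the first $j$ pairs have the same law, and $(Z,Z')$ has conditional law $\pi_j\otimes\pi_j$. By Definition 3.1,
$$P\text{ and }Q\text{ agree on }(\mathcal G_j,Z,X')\text{ and on }(\mathcal G_j,X,Z').\tag{4}$$
Write $q,q',\delta,\delta'$ for the values at $Z$ and $Z'$. Given $(\mathcal G_j,X,X')$, the labels $q,q'$ have the same marginals under both laws, and they are independent under $Q$. Hence the left side of (3) equals the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$ on the $\sigma$-field $\mathcal H$ generated by $(\mathcal G_j,X,X',q,q')$.

Put $W=1+|b|+\delta+\delta'$. Applying (1) under $P$ gives $\|b\|_2\le3$. By (4),
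$$\|W\|_2\le6\quad\text{under both }P\text{ and }Q.\tag{5}$$

**Step 2: Far pairs.** Define
$$A=\{\text{none of }Z_1,\dots,Z_J\text{ is far}\}\cap\{\mathbb E_{\pi_j}\delta^2\le1/\eta\}\in\mathcal G_j.$$
Markov's inequality gives $\mathbb P(A^c)\le J/M^2+\eta=2\eta$. Let $\omega$ and $\omega'$ indicate that $Z$ and $Z'$ are far. We claim that
$$\mathbb E[\mathbb I_A\,\omega\,\delta'^2]\le\eta^2\quad\text{and}\quad\mathbb E[\mathbb I_A\,\omega'\delta^2]\le\eta^2\qquad\text{under both }P\text{ and }Q.\tag{6}$$
By symmetry, it is enough to prove the first inequality. Under $Q$, its left side is at most $\eta^{-1}\mathbb P(\delta>M)\le\eta^2$.

Under $P$, consider the $J+1$ pairs $Z_1,\dots,Z_J,Z$. For each of them, consider the event that it is the only far pair in this list. These events are disjoint, and by exchangeability $\delta'^2$ has the same integral over each. The event for $Z$ contains $A\cap\{\omega=1\}$. The left side is therefore at most $1/(J+1)\le\eta^2$.

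**Step 3: A surrogate for the distortion.** Let
$$\Delta_1=d_{\mathcal X}(X,X')-d_{\mathcal Y}(Y,g(X')),\qquad\Delta_2=d_{\mathcal X}(X,X')-d_{\mathcal Y}(g(X),Y').$$
If neither pair is far, put $\hat\Delta=d_{\mathcal X}(X,X')-d_{\mathcal Y}(q,q')$ and $F=\hat\Delta^2-b^2$. Otherwise put $F=0$. Define
$$H=b^2+F+\omega(\Delta_1^2-b^2)+\omega'(\Delta_2^2-b^2).$$
Each of $\Delta,\hat\Delta,\Delta_1,\Delta_2,b$ has absolute value at most $W$. There are three cases.

- If neither pair is far, then $H=\hat\Delta^2$ and $|\Delta-\hat\Delta|\le2\eta$. So $|\Delta^2-H|\le4\eta W$.
- If only $Z$ is far, then $H=\Delta_1^2$ and $|\Delta-\Delta_1|\le\delta'$. So $|\Delta^2-H|\le2\delta'W$. The case where only $Z'$ is far is symmetric.
- If both are far, then $\Delta^2-H=(\Delta^2-\Delta_1^2)-(\Delta_2^2-b^2)$, and also $|\Delta_2-b|\le\delta'$. So $|\Delta^2-H|\le4\delta'W$.

In all cases, $|\Delta^2-H|\le4W(\eta+\omega\delta'+\omega'\delta)$. By (5), (6) and Cauchy–Schwarz,
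$$\mathbb E[\mathbb I_A|\Delta^2-H|]\le72\eta\qquad\text{under both }P\text{ and }Q.\tag{7}$$

**Step 4: Comparison of the two laws.** By (4), $\mathbb I_A(H-F)$ has the same expectation under $P$ and $Q$. The remaining term $\mathbb I_AF$ is $\mathcal H$-measurable, and $|F|\le(2M+2\eta)\,2W\le6MW$.

Let $p_1,p_2$ be densities of $P,Q$ on $\mathcal H$ with respect to a common measure. Squared Hellinger distance is at most Kullback–Leibler divergence, so (3) and (5) give
$$|\mathbb E_P\mathbb I_AF-\mathbb E_Q\mathbb I_AF|\le\int|F|(\sqrt{p_1}+\sqrt{p_2})\,|\sqrt{p_1}-\sqrt{p_2}|\le72M\eta^{5/2}=72\eta.$$
Together with (7), this yields $\mathbb E_Q[\mathbb I_A\Delta^2]\le\mathbb E_P\Delta^2+216\eta$, which is (2). ∎

### B.3 Negative Type

The concavity in the next lemma is known; see Maron and Lipman (2018).

**Lemma B.3.** *Suppose that both metrics have negative type. There are a continuous affine functional $\Lambda$ on couplings and a continuous Hilbert-valued map $\Phi$ such that every $2$-coupling with $Z_1\sim\pi$ satisfies*
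$$\mathbb E\Delta^2=\Lambda(\pi)-8\,\mathbb E\langle\Phi(Z_1),\Phi(Z_2)\rangle,\qquad\mathbb E_\pi\|\Phi\|^2\le\tfrac12\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y).$$
*In particular, $\mathcal R_{\rm GW}(\pi)=\Lambda(\pi)-8\|\mathbb E_\pi\Phi\|^2$ is concave.*

*Proof.* Choose embeddings $\psi_X,\psi_Y$ with mean zero, and let $\Phi(z)=\psi_X(x)\otimes\psi_Y(y)$. Substitute
$$d_{\mathcal X}(x,x')=\|\psi_X(x)\|^2+\|\psi_X(x')\|^2-2\langle\psi_X(x),\psi_X(x')\rangle$$
and its analogue for $\mathcal Y$ into $\Delta^2$. Apart from $-8\langle\Phi(z),\Phi(z')\rangle$, every term omits at least one of $x,y,x',y'$. The other three variables have law $\pi\otimes\mathbb P_X$ or $\pi\otimes\mathbb P_Y$, so these terms contribute an affine function of $\pi$.

For the bound on $\Phi$, note that $\|\psi_X(x)\|^2\le\mathbb E\,d_{\mathcal X}(x,X)\le\mathrm{diam}(\mathcal X)$, and that $\mathbb E\|\psi_Y(Y)\|^2$ is half the mean distance in $\mathcal Y$. ∎

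## C Proofs

### C.1 Proof for Theorem 3.3

The constraints defining $\Pi_k$ are linear and weakly closed, so $\Pi_k$ is convex and compact. It contains $\pi^{\otimes k}$ for every coupling $\pi$, and the cost is linear and continuous. Thus the minima are attained, $\mathcal R_k\le\mathcal R_{\rm GW}$, and $\mathcal R_k$ is convex as a partial minimum of a convex problem. Dropping a pair gives $\mathcal R_k\le\mathcal R_{k+1}$.

In a $2$-coupling with marginal $\pi$, the point $X_1$ is independent of $Z_2$, and $Y_2$ is independent of $Z_1$. Hence $(X_1,Y_2)\sim\mathbb P_X\otimes\mathbb P_Y$, and
$$\mathbb E[\Delta\mid X_1=x,Y_2=y]=\mathbb E_\pi[d_{\mathcal X}(x,X)\mid Y=y]-\mathbb E_\pi[d_{\mathcal Y}(y,Y)\mid X=x].$$
It follows that $\mathbb E\Delta^2=\mathcal R(\pi)+\mathbb E\,\mathrm{Var}(\Delta\mid X_1,Y_2)\ge\mathcal R(\pi)$.

Symmetry of the discrepancy is clear, and the diagonal coupling shows that it vanishes on equal spaces. For the triangle inequality, take optimal $k$-couplings of $(\mathbf X,\mathbf Y)$ and $(\mathbf Y,\mathbf U)$, where $\mathbf U$ is a $k$-tuple in a third space. Glue them so that $\mathbf X$ and $\mathbf U$ are conditionally independent given $\mathbf Y$. The resulting law is exchangeable.

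Since $Y_k$ is independent of $(Y_{<k},U_{<k})$, the conditional law of $U_{<k}$ given $(\mathbf X,\mathbf Y)$ depends only on $Y_{<k}$. Since $X_k$ is independent of $(X_{<k},Y_{<k})$, it is then independent of $(X_{<k},U_{<k})$. The same argument applies to $U_k$, so $(\mathbf X,\mathbf U)$ is a $k$-coupling.

Finally, the square root of the cost is the $L^2$ norm of
$$\big(\sqrt{1-\alpha}\,(f_{\mathcal X}(X_1)-f_{\mathcal Y}(Y_1)),\ \sqrt\alpha\,\Delta(Z_1,Z_2)\big).$$
These vectors add under gluing, and Minkowski's inequality completes the proof. ∎

### C.2 Proof for Theorem 3.5

**(a)** Work in the affine hull of $\mathcal Y$, and let $D=\mathrm{diam}(\mathcal Y)$. Given a tuple $(w_i)$ and points $y,y'$, put $t=\max_i\big|\|y-w_i\|-\|y'-w_i\|\big|$. Each difference $\|y-w_i\|^2-\|y'-w_i\|^2$ is at most $2Dt$ in absolute value. Subtracting two of them gives
$$|\langle y-y',w_i-w_l\rangle|\le2Dt.\tag{8}$$
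Thus every affinely spanning tuple is a landmark tuple for some integer $\kappa$. Since $d+1$ draws span the hull with positive probability, $\theta(d+1,\kappa)>0$ for some $\kappa$.

Now draw $2r$ points, where $r=\lceil2a^4\rceil$, and put $\xi_i=w_{2i}-w_{2i-1}$. The matrix $r^{-1}\sum_i\xi_i\xi_i^\top$ has expectation at least $2\lambda\,\mathrm{Id}$. Its mean squared Frobenius deviation is at most $D^4/r\le\lambda^2/2$. With probability at least $1/2$, it is therefore at least $\lambda\,\mathrm{Id}$. On this event, (8) gives $\sqrt\lambda\,\|y-y'\|\le2Dt$ for all $y,y'$.

**(b)** We first show that sufficiently dense sets are $2$-landmark tuples, a fact that goes back to Katz and Katz (2011). Let the injectivity radius be $3r$, and let $c_v$ be the geodesic with initial unit vector $v$. The derivative $\partial_t\,d(c_v(t),w)$ is continuous in $(v,t,w)$ on the compact set where $0\le t\le r/4$ and $d(w,c_v(r))\le r/4$. It equals $-1$ when $w=c_v(r)$. Hence there is $0<\rho\le r/16$ such that it is at most $-1/2$ whenever $d(w,c_v(r))\le\rho$.

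Take a $\rho$-dense tuple and points $y,y'$ at distance $t$. If $t\le r/4$, write $y=c_v(0)$ and $y'=c_v(t)$, and choose a landmark $w$ within $\rho$ of $c_v(r)$. Integration gives $d(y,w)-d(y',w)\ge t/2$. If $t>r/4$, choose $w$ within $\rho$ of $y$. Then $d(y',w)-d(y,w)\ge t-2\rho\ge t/2$.

Cover the manifold by open balls $B_1,\dots,B_m$ of radius $\rho/2$. A tuple meeting all of them is $\rho$-dense, and $s$ draws miss one with probability at most $me^{-\beta s}$.

**(c)** Fix $y\ne y'$ at distance $t$. The function $|d_{\mathcal Y}(y,\cdot)-d_{\mathcal Y}(y',\cdot)|$ is at most $t$ and has second moment at least $t^2/\kappa^2$. It is therefore at least $t/(2\kappa)$ on a set of measure at least $3/(4\kappa^2)$. A union bound over the fewer than $n^2/2$ pairs proves the claim. ∎

### C.3 Proof for Theorem 3.6

**(i)** Apply Lemma B.1 with $r=s$, so that $\mathbb P(G)=\theta(s,\kappa)$, and condition on $\mathcal G_s$. The two source points have law $\mathbb P_X\otimes\mathbb P_X$ both under $\pi_s\otimes\pi_s$ and under the conditional law of $(Z_{s+1},Z_{s+2})$. Using (1) once for each law,
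$$\mathcal R_{\rm GW}(\pi_s)^{1/2}\le\|b\|_2+2\|\delta\|_{L^2(\pi_s)}\le\mathbb E[\Delta(Z_{s+1},Z_{s+2})^2\mid\mathcal G_s]^{1/2}+4\|\delta\|_{L^2(\pi_s)}.$$
Multiply by $\mathbb I_G$ and take $L^2$ norms. Lemma B.1 gives
$$\mathbb E[\mathbb I_G\mathcal R_{\rm GW}(\pi_s)]\le(1+8\kappa\sqrt s)^2\,\mathbb E\Delta^2\le81s\kappa^2\,\mathbb E\Delta^2.$$
Adding the feature term yields $\theta(s,\kappa)\,\mathrm{round}(\gamma)\le81s\kappa^2\,\mathrm{cost}(\gamma)$.

**(ii)** Set
$$r=s\lceil\log_2(8/\varepsilon)\rceil,\qquad1/\eta=\lceil2160\,r\kappa^2/\varepsilon\rceil.$$
With $u=s\kappa^2/\varepsilon\ge1$, we have $r+5s\eta^{-5}\log(\kappa/\eta)=O(u^6\log^6(2u))$. This is at most $k$ when $C$ is large enough.

Apply Lemma B.1 with this $r$. The points $Y_1,\dots,Y_r$ split into $r/s$ independent blocks of length $s$, and $G$ holds if any block is a landmark tuple. Hence $\mathbb P(G)\ge1-\varepsilon/8$.

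Let $\gamma'\in\Pi_{k-r}$ be the conditional law of the remaining pairs given $\mathcal G_r$. Its conditional plans are conditional plans of $\gamma$, so $\mathrm{round}(\gamma)\le\mathrm{round}(\gamma')$ almost surely. Given $\mathcal G_r$, the map $g$ is fixed, and Lemma B.2 gives
$$(1-2\eta)\,\mathrm{round}(\gamma)\le\mathrm{cost}(\gamma')+216\,\alpha\eta\big(\mathbb E_{\gamma'}\Delta^2+\mathbb E_{\gamma'}\delta^2\big).$$
Integrate over $G$ and apply Lemma B.1:
$$(1-\varepsilon/8)(1-2\eta)\,\mathrm{round}(\gamma)\le\mathrm{cost}(\gamma)+216\,\eta(1+4r\kappa^2)\,\alpha\mathbb E\Delta^2\le(1+\varepsilon/2)\,\mathrm{cost}(\gamma).$$
The factor on the left is at least $1-\varepsilon/4$, and $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon$ for $\varepsilon\le1$. Taking $\gamma$ optimal and using Theorem 3.3 gives the statement about values. ∎

### C.4 Proof for Theorem 5.1

With $\Phi$ from Lemma B.3, put
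$$v=\mathbb E\langle\Phi(Z_1),\Phi(Z_2)\rangle,\qquad m=\mathbb E_{\pi_{k-1}}\Phi,\qquad\bar\Phi=\frac1{k-1}\sum_{i<k}\Phi(Z_i).$$
The mean of $\pi_{k-1}$ is $\pi_0$, so the affine terms cancel and
$$\mathbb E\mathcal L_{\rm FGW}(\pi_{k-1})-\mathrm{cost}(\gamma)=8\alpha(v-\mathbb E\|m\|^2).$$
We may assume $v\ge0$. Exchangeability gives $\mathbb E\langle\bar\Phi,m\rangle=v$ and $\mathbb E\|\bar\Phi\|^2\le v+\mathbb E\|\Phi(Z_1)\|^2/(k-1)$. Expanding $\mathbb E\|\bar\Phi-m\|^2\ge0$ shows that
$$v-\mathbb E\|m\|^2\le\frac{\mathbb E\|\Phi(Z_1)\|^2}{k-1}.$$
The bound on $\Phi$ in Lemma B.3 finishes the proof. ∎

### C.5 Proof for Theorem 5.2

We place the parity gadgets of Cai et al. (1992) in the normal directions of a planar drawing. The local distributions in Step 1 follow Grigoriev (2001). Constants $c_k,C_k>0$ depend only on $k$ and may change from line to line.

**Step 1: Locally consistent parities.** Let $w=3k$. Consider the graph on $V=\{1,\dots,4w\}^2$ that joins $(i,j)$ to $(i+1,j)$, and also to $(i,j+1)$ when $i+j$ is even. It is a connected subgraph of the hexagonal lattice.

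After deleting at most $w$ edges, at least $3w$ rows remain intact. They are joined by an intact strip formed by columns $2t-1$ and $2t$, since there are $2w$ disjoint strips of this kind. So a set $U\subset V$ with edge boundary $|\partial U|\le w$ has either $|U|\le|V|/4$ or $|U|\ge3|V|/4$. Call $U$ *small* if $|U|\le|V|/4$.

Fix signs $\chi_v$ with $\prod_{v\in V}\chi_v=-1$. For a set $B$ of at most $w$ edges, the small sets with $\partial U\subset B$ form a group under symmetric difference, by the dichotomy above. By connectedness, $\partial$ is an injective homomorphism on this group. Hence the equations
$$\prod_{e\in\partial U}\sigma_e=\prod_{v\in U}\chi_v\qquad(U\text{ small},\ \partial U\subset B)$$
have a solution in $\{\pm1\}^B$. Let $\mu_B$ be uniform on the solutions.

For $B'\subset B$, the mean of $\prod_{e\in B'}\sigma_e$ is $\prod_{v\in U}\chi_v$ if $B'=\partial U$ for a small $U$, and zero otherwise. This does not depend on $B$, so the laws $\mu_B$ have consistent marginals.

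**Step 2: The point clouds.** Draw the graph in the regular hexagonal lattice with edge length $3L$, where $L$ is a large integer. Let $c(e)\in\{1,2,3\}$ index the direction of the edge $e$. For each vertex $v$, let $K_v$ be a segment of length $L$ that starts at $v$ and runs along one of its edges. These segments are disjoint. For $e=vv'$, let $P_e$ be the polygonal path $e\cup K_v\cup K_{v'}$.

For a point $u$ of the drawing, put $E(u)=\{e:u\in P_e\}$. This is the set of edges at $v$ if $u\in K_v$, and a single edge otherwise. In particular, its edges have distinct directions. So $P_e$ and $P_{e'}$ are disjoint for distinct parallel edges $e,e'$, and by scaling they are at distance at least $c_kL$.

The *base points* are the points on the edges at integer distance from the endpoints, together with one extra point $u_0$, for which $E(u_0)=\emptyset$. Choose $u_0$ very distant, with distinct distances to the other base points. Then the identity is the only isometry of the base. Distinct base points are at distance at least $1$.

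Let $0<h\le1/5$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. The *fiber* over a base point $u$ consists of points
$$\Big(u,\ h\sum_{e\in E(u)}c(e)\,a_e\,\mathbf e_{c(e)}\Big)\in\mathbb R^2\times\mathbb R^3,\qquad a\in\{\pm1\}^{E(u)}.$$
If $u\in K_v$, we require $\prod_ea_e=1$ in $\mathcal X$ and $\prod_ea_e=\chi_v$ in $\mathcal Y$. Otherwise all signs are allowed. Corresponding fibers have equal sizes, so both clouds have $N$ points, where $L\le N\le C_kL$.

Call $\sigma\in\{\pm1\}^{E(u)}$ *admissible* if $a\mapsto\sigma a$ maps the fiber of $\mathcal X$ onto that of $\mathcal Y$. For $u\in K_v$, this means $\prod_e\sigma_e=\chi_v$. Such a map is an isometry of fibers. Conversely, the subset sums of $\{1,4,9\}$ are distinct, so the distance between two points of a fiber determines the coordinates in which they differ. Every isometry between corresponding fibers is therefore an admissible sign change.

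Suppose that $x,x'$ lie over $u\ne u'$ and are sent to $y,y'$ by admissible sign changes. Let $T$ be the set of directions present at both base points on which the two sign changes disagree. Then
$$\|x-x'\|^2-\|y-y'\|^2=4h^2\sum_{c\in T}\pm c^2.$$
If $T=\emptyset$, then $\Delta=0$. Otherwise the sum has absolute value between $1$ and $14$. Both distances lie between $\|u-u'\|$ and $2\|u-u'\|$, so
$$\frac{h^2}{\|u-u'\|}\le|\Delta|\le\frac{28h^2}{\|u-u'\|}.\tag{9}$$

**Step 3: A cheap $k$-coupling.** Draw $X_1,\dots,X_k$ independently and uniformly, with base points $u_i$. Let $B=\bigcup_iE(u_i)$, so that $|B|\le w$. Draw $\sigma\sim\mu_B$, and obtain $Y_i$ from $X_i$ by the sign change $\sigma|_{E(u_i)}$. This is admissible because singletons are small.

The resulting law is exchangeable. By consistency of the $\mu_B$, the point $X_k$ is independent of the earlier pairs. Given the base points and $\sigma$, the $Y_i$ are independent and uniform in their fibers. The construction is therefore symmetric in the two clouds, and $Y_k$ is also uniform and independent of the earlier pairs. So the law belongs to $\Pi_k$.

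Signs can disagree only between distinct parallel edges, which forces $\|u_1-u_2\|\ge c_kL$. By (9),
$$\mathcal L_k^*\le C_kh^4/L^2.\tag{10}$$

**Step 4: Every coupling is expensive.** By Lemma B.3 and Birkhoff's theorem, some bijection is GW-optimal. Fix $L$, and label the points by $(u,a)$, independently of $h$. There are finitely many bijections. If a bijection changes a base point, its cost has a positive limit as $h\to0$. If it preserves base points but is not isometric on some fiber, its cost is at least a positive multiple of $h^2$. For small $h$, all such bijections cost more than $h^4$.

Every remaining bijection is given by admissible signs $\sigma_{u,e}$. Let $\tau_e$ be a majority value of $\sigma_{u,e}$ over the base points of $P_e$. Each edge has two endpoints and $\prod_v\chi_v=-1$, so some vertex $v$ has $\prod_{e\ni v}\tau_e\ne\chi_v$. At every base point of $K_v$, some $e\ni v$ then has $\sigma_{u,e}\ne\tau_e$. Hence there is an edge $e$ for which both signs occur at least $L/3$ times along $P_e$.

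List the base points of this path in order as $u_1,u_2,\dots$, so that $\|u_i-u_j\|\le|i-j|$. Call a pair $i<j$ *discordant* if $\sigma_{u_i,e}\ne\sigma_{u_j,e}$. For each integer $1\le t\le L/3$, there are at least $t^2$ discordant pairs with $j-i<2t$. To see this, consider windows of $2t$ consecutive indices.

- If some window is balanced, it contains $t^2$ discordant pairs.
- Otherwise the same sign has a strict majority in every window, because the counts change by at most one when the window moves. At least $t$ indices carry the other sign, and each has more than $t$ discordant partners in a window containing it.

Since $\sum_{t>m/2}t^{-3}=O(m^{-2})$, there is an absolute constant $c>0$ with
$$\sum_{\text{discordant}}\frac1{(j-i)^2}\ge c\sum_{t\le L/3}t^{-3}\cdot t^2\ge c\log(L/3).$$
By (9), the bijection costs at least $cN^{-2}h^4\log(L/3)$. Thus, for large $L$ and then sufficiently small $h$,
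$$\mathcal L^*_{\rm FGW}\ge c_kh^4(\log L)/L^2>0.$$
Comparing with (10) and using $L\le N\le C_kL$ proves the theorem. ∎
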